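# QUANTILE SENSITIVITY ESTIMATION FOR SMOOTH ERGODIC SEQUENCES WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinitesimal perturbation analysis (IPA) estimator of a quantile sensitivity is the pathwise derivative attached to the sample quantile. We show that consistency of the sample quantile does not make this estimator asymptotically unbiased, and that smoothness can take the place of mixing. Suppose that a stationary ergodic sequence satisfies an integration by parts condition with $p$-summable responses and has no ties at the quantile level. Then the spacings and derivatives at finitely many ranks around the sample quantile, in finitely many batches, have the same joint limit as for independent data. Under uniform integrability and the usual formula for the sensitivity, asymptotic unbiasedness and consistency of the batched estimator follow. Under stronger smoothness and a rate in the ergodic theorem, we prove a studentized central limit theorem with the variance of the independent case. Examples include queues with ergodic service times and linear processes with long memory.

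*Keywords:* quantile; sensitivity analysis; concomitant; ergodic sequence; long-range dependence; Poisson process

*2020 Mathematics Subject Classification:* Primary 62G30; Secondary 65C05, 60G10, 60G55

## 1. Introduction

Service guarantees and risk limits are often stated as steady-state quantiles. Tuning a system to meet them requires the derivative of a quantile with respect to a design parameter. The data usually come from one long simulation run, whose dependence may be strong and is seldom known.

For independent and identically distributed (i.i.d.) data, Hong [7] showed that the derivative of the sample quantile is asymptotically unbiased and that batching makes it consistent; see also Jiang and Fu [8]. Fu, Hong and Hu [5] obtained a faster rate by conditioning. Liu and Hong [12] introduced a kernel estimator and treated $\phi$-mixing sequences.

The IPA estimator is the *concomitant* of an order statistic. For i.i.d. data, concomitants are conditionally independent given the order statistics (Bhattacharya [1]), and spacings near a central order statistic are asymptotically independent exponentials (Nagaraja, Bharath and Zhang [15]). Gribkova, Su and Zitikis [6] averaged concomitants over a window of ranks. Chu, Huynh and Jacho-Chávez [3] studied sums of functions of concomitants under weak dependence. For long-memory linear processes, kernel density estimators at a fixed point can behave as under independence when the bandwidth is small (Wu and Mielniczuk [17]).

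Our starting point is Jiang and Fu [9], who proposed that IPA remains valid for dependent sequences whenever the sample quantile is consistent. This would cover queues, long-memory models and other ergodic outputs at once. We show that the statement is false in that generality. The difficulty is that the rank of an observation carries information about its derivative.

**The main contribution** is a theorem that recovers the proposal for smooth systems, with no mixing condition and no regenerative structure. Suppose that one observation can be perturbed smoothly, that the responses of the other observations are $p$-summable for some finite $p$, and that there are no ties at the quantile level. Then ergodicity implies that the sorted output near the sample quantile is asymptotically a Poisson process with i.i.d. derivative marks, independently across batches (Theorem 1). If an observation can be moved while the others stay fixed, then moment and rate conditions also give confidence intervals that need no estimate of a long-run variance (Theorem 2).

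Integration by parts is a familiar source of sensitivity formulas (Fournié et al. [4]). Here it is used only in proofs. Lemma 2 is a bound of the type introduced by Wegner [16], and Lambert [11] combined such a bound with a law of large numbers to obtain Poisson limits for Gibbs measures at a fixed location. We also use Mecke's equation [14] and Stein's equation for the exponential law (see [2]). The main new step is Lemma 3, which carries the ergodic theorem down to the scale of single spacings at a location chosen by the data.

Section 2 contains the counterexample and the limit theorem, and Section 3 the central limit theorem. Section 4 verifies the assumptions in examples, and Section 5 discusses the scope of the results.

## 2. IPA estimation for ergodic sequences

### 2.1. Setting and assumptions

Let $\{(X_t,D_t),t\in\mathbb Z\}$ be a stationary ergodic sequence in $\mathbb R^2$. In applications $D_t=dX_t/d\theta$ at a fixed parameter value. Let $F$ be the distribution function of $X_0$, let $q=q_\alpha$ be its $\alpha$-quantile, $0<\alpha<1$, and write $q'_\alpha=dq_\alpha/d\theta$.

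Divide the output into batches $\mathcal B_i=\{(i-1)n+1,\dots,in\}$. Let $X_{(j,i)}$ be the $j$th smallest observation in batch $i$, with ties broken by time, and let $D_{(j,i)}$ be the corresponding value of $D$. We omit $i$ when $i=1$. The IPA estimator and its batched version are
$$I_n=D_{(\lceil\alpha n\rceil)},\qquad \bar I_{k,n}=\frac1k\sum_{i=1}^kD_{(\lceil\alpha n\rceil,i)}.$$

**Proposition 1.** *There is a bounded stationary ergodic sequence, affine in $\theta$, such that for every $\alpha\in(1/6,5/6)$ the function $F(x;\theta)$ is affine near $q_\alpha$ with positive density, the sample quantile is consistent, and $\limsup_n|\mathbb E I_n-q'_\alpha|=1/2$.*

*Proof.* Let $\beta=\sum_{j\ge1}2^{-4^j}$ and $U_t=U_0+t\beta \bmod 1$, with $U_0$ uniform. Put
$$X_t(\theta)=U_t-\theta\,\mathbf 1\{U_t\ge1/2\},$$
and take $\theta=1/3$. The sequence is ergodic because $\beta$ is irrational. Near $q_\alpha$ we have $F(x;\theta)=2x-1/2+\theta$. Thus the sample quantile is consistent and $q'_\alpha=-1/2$.

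For $n=2^{4^j}$ we have $0<\beta-a/n\le2n^{-4}$ for some odd $a$. Let $v$ be the fractional part of $nU_0$. On the event $v<1-2n^{-2}$, the observations $X_1,\dots,X_n$ are, in some order,
$$\frac vn+\Big(\frac in-\frac13\mathbf 1\{i\ge n/2\}\Big)+e_i,\qquad 0\le i<n,\quad 0<e_i\le2n^{-3}.$$
The numbers in parentheses are distinct multiples of $1/(3n)$, so they determine the ranks. Hence, with probability at least $1-2n^{-2}$, $I_n$ equals a nonrandom element of $\{0,-1\}$. □

This contradicts Theorem 1 of [9]. Equation (6) of that paper conditions on the value of an observation but omits the condition on its rank.

We now state our assumptions. Fix an open interval $J$ containing $q$. A *test function* is a bounded $C^1$ function, with bounded gradient, of finitely many of the variables $X_s,D_s$.

**A1.** $F(q)=\alpha$, and $X_0$ has a density $f$ on $J$ that is continuous and positive at $q$.

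**A2.** There are random variables $\Gamma_{ts},\Lambda_{ts}$, stationary jointly with $(X,D)$ under simultaneous shifts of $t$ and $s$, with $\Gamma_{tt}=1$ on $\{X_t\in J\}$. Writing
$$\partial_t\Phi=\sum_s\Big(\Gamma_{ts}\frac{\partial\Phi}{\partial X_s}+\Lambda_{ts}\frac{\partial\Phi}{\partial D_s}\Big),$$
we require the following.

(i) For some $p\in(1,\infty)$ and some constants $\gamma_s$,
$$|\Gamma_{0s}|\le\gamma_s,\qquad L:=\Big(\sum_s\gamma_s^p\Big)^{1/p}<\infty,\qquad \mathbb E\sum_s|\Lambda_{0s}|^p<\infty.$$

(ii) There is a finite measure $\nu$ on $J$, with $\nu\{q\}=0$, such that
$$|\mathbb E\,\partial_0\Phi|\le\int b\,d\nu\tag{1}$$
whenever $\Phi$ is a test function, $b\in C_c(J)$, and $|\Phi|\le b(X_0)$ identically.

**A3.** For every $s\ne0$, $\Pr\{X_s=X_0\in J\}=0$ and
$$\lim_{\epsilon\downarrow0}\limsup_{\delta\downarrow0}\Pr\big\{|X_s-q|\le\epsilon\ \big|\ |X_0-q|\le\delta\big\}=0.$$

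**Remark 1.** To interpret A2, perturb the random inputs so that $X_t$ moves at unit speed. Then $\Gamma_{ts}$ and $\Lambda_{ts}$ are the resulting speeds of $X_s$ and $D_s$, and (1) comes from integrating by parts against the input density. Inputs that are never perturbed may form an arbitrary ergodic environment. Given A1, assumption A3 holds if each pair $(X_0,X_s)$, $s\neq0$, has a bounded density on $J\times J$.

By stationarity, (1) holds at every time $t$. By mollification and dominated convergence, it extends to bounded Lipschitz functions that are $C^1$ in a neighbourhood of almost every sample point. We use both facts without further mention.

**Lemma 1.** *Assume A1 and A2. For every test function $w$, the measure $\mathbb E[w;X_0\in dx]$ has a bounded density $c_w$ on $J$ that is continuous at $q$. As $\delta\downarrow0$, the law of $D_0$ given $|X_0-q|\le\delta$ converges weakly to a probability law $P_q$.*

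*Proof.* Apply (1) to $\phi(X_0)w$ with $\phi\in C_c^1(J)$. This gives
$$|\mathbb E[\phi'(X_0)w]|\le\int|\phi|\,d\nu_w,\qquad \nu_w=\|w\|_\infty\nu+\mathbb E[|\partial_0w|;X_0\in\cdot\,].$$
Hence $c_w$ exists and its variation is dominated by the finite measure $\nu_w$, which has no atom at $q$.

It remains to check tightness. Let $w=g_R(D_0)$, where $0\le g_R\le1$, $|g_R'|\le1$, $g_R=0$ on $[-R,R]$ and $g_R=1$ outside $[-R-2,R+2]$. Then
$$c_w(q)\le \mathbb Ew/(2\delta)+\nu_w[q-\delta,q+\delta].$$
The right side tends to zero as $R\to\infty$ and then $\delta\downarrow0$. □

Write $c(g)=f(q)\int g\,dP_q$. To interpret our limits as sensitivities we use Hong's formula $q'_\alpha=\mathbb E[D_0\mid X_0=q]$, which concerns only the marginal law; see [7] for sufficient conditions.

**A4.** $P_q$ has a finite mean, equal to $q'_\alpha$.

### 2.2. Limit law for stationary processes

Assume A1–A3, and let $r=r_n$ be integers with $r/n\to\alpha$. We first construct a version of the sample quantile that responds only weakly to each perturbation.

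Fix an integer $\ell_0$ with $L\ell_0^{-1/p}\le1/2$. By the ergodic theorem and A1, there are $\delta_n\to0$ such that, with probability tending to one, $|X_{(j)}-q|<\delta_n$ for $r-\ell_0<j\le r$. Let $\tilde X_{(j)}$ be the projection of $X_{(j)}$ onto $[q-\delta_n,q+\delta_n]$, and put
$$Q=\frac1{\ell_0}\sum_{j=r-\ell_0+1}^r\tilde X_{(j)},\qquad y_t=n(X_t-Q).$$
For large $n$, the function $Q$ is Lipschitz and is $C^1$ near almost every sample point. There, $\partial_tQ=\ell_0^{-1}\sum_s\Gamma_{ts}$, with the sum taken over a set of at most $\ell_0$ indices that does not depend on $t$. Therefore
$$|Q-q|\le\delta_n,\qquad|\partial_tQ|\le\frac12,\qquad\Big(\sum_t|\partial_tQ|^p\Big)^{1/p}\le L.\tag{2}$$
In Lemmas 2–4, sums over time run from $1$ to $n$. We write $\bar H$ for the distribution function of a density $H$.

**Lemma 2.** *Let $w\ge0$ be a test function with time shifts $w_t$. Let $\chi\in C_c^1(J)$ be nonnegative, and let $H$ be a bounded continuous probability density. Then*
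$$\mathbb E\sum_t\chi(X_t)w_tH(y_t)\le2\|w\|_\infty\int\chi\,d\nu+2\,\mathbb E|\partial_0(\chi(X_0)w)|.\tag{3}$$
*If $H$ has compact support, then*
$$\limsup_n\mathbb E\sum_tw_tH(y_t)\le4c_w(q).\tag{4}$$

*Proof.* For $\Phi_t=\chi(X_t)w_t\bar H(y_t)$ we have
$$\partial_t\Phi_t=n\chi(X_t)w_tH(y_t)(1-\partial_tQ)+\bar H(y_t)\,\partial_t(\chi(X_t)w_t).$$
Average over $t$, and use (1) and $1-\partial_tQ\ge1/2$, to obtain (3).

For (4), take $0\le\chi\le1$ with $\chi=1$ near $q$ and $\int|\chi'|=2$. For large $n$, $H(y_t)\ne0$ implies $\chi(X_t)=1$. The right side of (3) is at most $2\int\chi\,d\nu_w+2\int|\chi'|c_w$. This tends to $4c_w(q)$ as the support of $\chi$ shrinks to $q$. □

The next lemma is a law of large numbers in a window of length $O(1/n)$ next to the sample quantile.

**Lemma 3.** *Let $g:\mathbb R\to[0,1]$ have a bounded continuous derivative. For all $R,\epsilon>0$ there is a continuous probability density $H\le\epsilon$, with compact support in $(R,\infty)$, such that*
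$$\limsup_n\mathbb E\Big|\sum_tg(D_t)H(y_t)-c(g)\Big|\le\epsilon.$$

*Proof.* We compare kernel averages on successive dyadic scales, up to a scale at which the ergodic theorem applies.

Fix $\chi\in C_c^1(J)$ with $0\le\chi\le1$ and $\chi=1$ near $q$, and put $W_t=\chi(X_t)g(D_t)$. Let $\kappa(z)=1/(1+e^{-z})$ and $K=\kappa'$. Then $|K'|\le K$ and $e^{-|z|}/4\le K(z)\le e^{-|z|}$. For $M\ge1$ and $j\ge0$, define
$$M_j=2^jM,\qquad z_t=y_t-M^2,\qquad\pi_{jt}=\frac{W_t}{M_j}K\Big(\frac{z_t}{M_j}\Big),\qquad S_j=\sum_t\pi_{jt}.$$
Fix $\delta>0$, and let $m$ be the largest integer with $M_m\le n\delta$. Constants $C$ below do not depend on $n,M,j$ or $\delta$.

By (3), $\mathbb ES_j\le C$. Since $\pi_{jt}\le1/M_j$, Hölder's inequality gives, for any sequence $a$,
$$\sum_t\pi_{jt}|a_t|\le M_j^{-1/p}S_j^{1-1/p}\|a\|_{\ell^p}.\tag{5}$$

Set $\eta_j=M_j^{-1/(2p)}$ and $\kappa_j(z)=\kappa(z/M_j)-\kappa(z/M_{j+1})$. We apply (1) to
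$$\Phi_t=W_t\sum_{j<m}\kappa_j(z_t)\Psi_j,\qquad\text{where}\quad\Psi_j=\tanh\Big(\frac1{\eta_j}\log\frac{1+S_j}{1+S_{j+1}}\Big).$$
Every $\kappa_j(z)$ has the sign of $z$, so the absolute values telescope. Thus, for large $n$,
$$\sum_{j<m}|\kappa_j(z_t)|\le e^{-|z_t|/M_m}\le2e^{-|X_t-q|/\delta},\qquad W_t|\kappa_j(z_t)|\le4M_{j+1}\pi_{j+1,t}.\tag{6}$$
The product rule gives
$$\frac1n\sum_t\partial_t\Phi_t=\sum_{j<m}\Psi_j(S_j-S_{j+1})-T_1+T_2+T_3,\tag{7}$$
where
$$\begin{aligned}
T_1&=\sum_{j<m}\Psi_j\sum_t(\pi_{jt}-\pi_{j+1,t})\,\partial_tQ,\\
T_2&=\frac1n\sum_{j<m}\sum_tW_t\kappa_j(z_t)\,\partial_t\Psi_j,\\
T_3&=\frac1n\sum_t\partial_tW_t\sum_{j<m}\kappa_j(z_t)\Psi_j.
\end{aligned}$$

By (1) and (6), the absolute expectation of the left side of (7), plus $\mathbb E|T_3|$, is at most
$$e(\delta):=2\int e^{-|x-q|/\delta}\,\nu(dx)+2\,\mathbb E\big[e^{-|X_0-q|/\delta}|\partial_0W_0|\big].$$
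This tends to zero with $\delta$. By (2) and (5), $\mathbb E|T_1|\le C\sum_jM_j^{-1/p}$.

For $T_2$, put $v_t=n^{-1}\sum_s|\partial_tW_s|$. Jensen's inequality and A2(i) give $\mathbb E\sum_tv_t^p\le C$. Since $|K'|\le K\le1$,
$$|\partial_tS_j|\le\frac n{M_j}\Big(\sum_s\pi_{js}\gamma_{s-t}+S_j|\partial_tQ|+v_t\Big).$$
Divide by $1+S_j$ and use (5). Doing the same at scale $j+1$ yields
$$|\partial_t\Psi_j|\le\frac{2n}{\eta_jM_j}\big(LM_j^{-1/p}+|\partial_tQ|+v_t\big).$$
Now (6), (5), (2) and Hölder's inequality for the expectation give
$$\mathbb E|T_2|\le\sum_{j<m}\frac{16}{\eta_j}\,\mathbb E\sum_t\pi_{j+1,t}\big(LM_j^{-1/p}+|\partial_tQ|+v_t\big)\le C\sum_j\frac{M_j^{-1/p}}{\eta_j}=C\sum_j\eta_j.$$

The mean value theorem and the bound $x(1-\tanh x)\le1$, $x\geq0$, imply
$$\Psi_j(S_j-S_{j+1})\ge|S_j-S_{j+1}|-\eta_j(1+S_j+S_{j+1}).$$
Taking expectations in (7) and summing the geometric series, we obtain
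$$\limsup_n\mathbb E|S_0-S_m|\le CM^{-1/(2p)}+e(\delta).\tag{8}$$

The last bandwidth $h=M_m/n$ lies in $(\delta/2,\delta]$. Replacing the centre $Q+M^2/n$ by $q$ therefore changes $S_m$ by $o(1)$, uniformly. The resulting ergodic averages are bounded and uniformly Lipschitz in $h\in[\delta/2,\delta]$. Hence
$$S_m-\int\chi(x)\,c_{g(D_0)}(x)\,\frac1hK\Big(\frac{x-q}h\Big)dx\to0\quad\text{in }L^1.$$
By Lemma 1, the integral tends to $c(g)$ as $\delta\downarrow0$. With (8), this gives
$$\limsup_n\mathbb E|S_0-c(g)|\le CM^{-1/(2p)}.$$

Finally, the density $K^*(y)=K((y-M^2)/M)/M$ is at most $1/M$ and has mass at most $2e^{-M/2}$ outside $[M^2/2,3M^2/2]$. For large $M$, continuous truncation and normalization give a density $H\le\epsilon$ with the required support and with $\int|H-K^*|$ as small as we wish. By (3), replacing $K^*$ by $H$ costs at most $C\int|H-K^*|$ in $L^1$. For large $n$ the factor $\chi$ can then be dropped. □

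**Lemma 4.** *The variables $\zeta=n(\tilde X_{(r)}-Q)\ge0$ are tight. Moreover, for all $R>0$ and $s\ne0$,*
$$\lim_{\epsilon\downarrow0}\limsup_n\Pr\{\text{some }1\le t\le n\text{ has }|y_t|\le R\text{ and }|X_{t+s}-q|\le\epsilon\}=0.\tag{9}$$

*Proof.* Apply Lemma 3 with $g=1$ and $\epsilon\le f(q)/(2\ell_0)$. With probability at least $1-2\epsilon/f(q)-o(1)$, we have $\sum_tH(y_t)\ge f(q)/2$. In that case at least $\ell_0$ observations lie in $(Q,Q+C_\epsilon/n]$. When the projections are inactive, $Q\ge X_{(r-\ell_0+1)}$, and so $\zeta\le C_\epsilon$.

For (9), apply (4) to a smooth function $w$ of $X_s$ lying between $\mathbf 1\{|X_s-q|\le\epsilon\}$ and $\mathbf 1\{|X_s-q|\le2\epsilon\}$. By A3, $c_w(q)\to0$ as $\epsilon\downarrow0$. □

**Theorem 1.** *Let $(X_t,D_t)$ be stationary and ergodic and satisfy A1–A3. Fix $k\ge1$ and $\ell\ge0$, and let $r/n\to\alpha$. Then the pairs*
$$\big(n(X_{(r+j,i)}-X_{(r+j-1,i)}),\ D_{(r+j,i)}\big),\qquad|j|\le\ell,\quad1\le i\le k,$$
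*converge jointly in distribution to i.i.d. pairs with law $\mathrm{Exp}(f(q))\otimes P_q$, where $f(q)$ is the rate. The same limit holds conditionally on any fixed event of positive probability.*

*Proof.* Since $r$ can be shifted and $\ell$ is arbitrary, it suffices to treat ranks above $r$. Define $Q_i$, $\zeta_i$ and $y_t$ within each batch. For $t\in\mathcal B_i$, put
$$u_t=y_t-\zeta_i=n(X_t-\tilde X_{(r,i)}).$$
Let $\Pi_n$ be the point process of the triples $(i,u_t,D_t)$ with $t\in\mathcal B_i$ and $u_t>0$, on
$$\mathcal E=\{1,\dots,k\}\times[0,\infty)\times[-\infty,\infty].$$
By Lemmas 2 and 4, $\Pi_n$ is tight in the vague topology. Fix a test function $\Xi$ with values in $[0,1]$, and pass to a subsequence along which $(\Xi,\Pi_n)$ converges in distribution to $(\Xi,\Pi)$.

Let $\mu$ be the product of counting measure, $f(q)\,du$ and $P_q$. We shall prove the Mecke equation
$$\mathbb E\big[\Xi e^{-\Pi(\phi)}\,\Pi(\psi e^\phi)\big]=\mu(\psi)\,\mathbb E\big[\Xi e^{-\Pi(\phi)}\big]\tag{10}$$
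for measurable $\psi\ge0$ and for $C^1$ functions $\phi\ge0$ with compact support in $\{1,\dots,k\}\times(0,\infty)\times\mathbb R$.

Both sides of (10) are measures in $\psi$. It is therefore enough to take $\psi=\mathbf 1_{\{i\}}\otimes H_0\otimes g$, where $H_0$ is a continuous compactly supported density on $[0,\infty)$, $0\le g\le1$, and $g'\in C_c(\mathbb R)$. Put
$$\Psi=e^{-\Pi_n(\phi)},\qquad\Psi^t=\Psi e^{\phi(i,u_t,D_t)},\qquad U_n=\Xi\sum_{t\in\mathcal B_i,\,u_t>0}H_0(u_t)g(D_t)\Psi^t.$$
Then $U_n$ converges in distribution to the variable $U$ inside the left expectation in (10).

*Step 1: the test function.* Given $\epsilon>0$, choose $R$ so that $H_0$ and $\phi$ vanish for $u\ge R$, and $\limsup_n\Pr\{\max_j\zeta_j>R\}\le\epsilon$. Take $H$ from Lemma 3, with support in some interval $(3R,R')$. Define
$$h(y)=1/\cosh\big(\operatorname{dist}(y,[0,R'])\big),\qquad\Sigma=\sum_{s=1}^{kn}h(y_s).$$
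Note that $|h'|\le h$. By (3) and the exponential decay of $h$, $\Sigma$ is tight. Choose $R''$ with $\limsup_n\Pr\{\Sigma>R''\}\le\epsilon$.

Let $\vartheta$ decrease smoothly from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$. For $t\in\mathcal B_i$, set
$$\Theta=\vartheta(\Sigma/R'')\prod_{j=1}^k\vartheta(\zeta_j/R),\qquad\Phi_t=\big[\bar H_0(u_t)-\bar H(y_t)\big]\,g(D_t)\,\Xi\,\Theta\,\Psi^t.$$
This function is Lipschitz and is $C^1$ near almost every sample point. The possible corner of $\bar H_0$ at zero is harmless: almost surely, $u_t=0$ only when $t$ has rank $r$ and the projection is inactive, and then $u_t$ vanishes locally.

The function $\Phi_t$ vanishes unless $t$ belongs to
$$\mathcal T=\{t\in\mathcal B_i:u_t>0,\ y_t\le R'\}.$$
In particular, $|\Phi_t|\le\mathbf 1\{|X_t-q|\le\delta_n+R'/n\}$. Since $\nu\{q\}=0$, inequality (1) gives $n^{-1}\sum_t\mathbb E\,\partial_t\Phi_t\to0$.

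*Step 2: the derivative.* If $\Theta H(y_t)\ne0$, then $u_t>R$ and $\Psi^t=\Psi$. Therefore
$$\frac1n\sum_{t\in\mathcal B_i}\partial_t\Phi_t=\Theta U_n-\Theta\,\Xi\Psi\sum_{t\in\mathcal B_i}g(D_t)H(y_t)+\mathcal R_n.\tag{11}$$
The remainder vanishes outside the event $\{\Sigma\le2R'',\ \max_j\zeta_j\le2R\}$. On this event, $\mathcal T$ has at most $2R''$ elements, $h'(y_t)=0$ for $t\in\mathcal T$, and the gradient of $\phi$ at the point with index $s$ is at most $Ch(y_s)$. The product rule thus gives
$$|\mathcal R_n|\le C_\epsilon\max_{t\in\mathcal T}\Big\{\sum_{j=1}^k\big(|\partial_tQ_j|+|\partial_t\tilde X_{(r,j)}|\big)+\sum_{s\ne t}h(y_s)\gamma_{s-t}+\frac{1+\sup_s|\Lambda_{ts}|}n\Big\}.$$

By A2(i), the maximum of the last term has expectation $O(n^{1/p-1})$. The two sums are bounded by a constant on the event above. We show that they tend to zero in probability there.

Fix an integer $S$. By (9), if $\epsilon'>0$ is small, then with high probability
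$$|X_s-q|>\epsilon'\quad\text{for all }t\in\mathcal T\text{ and }0<|s-t|\le S.$$
For large $n$, these indices $s$ do not enter any $Q_j$, and $h(y_s)\to0$ uniformly. The index $t$ does not enter any $Q_j$ either, because $u_t>0$. The two sums are then at most $C_\epsilon\sup_{|s|>S}\gamma_s+o(1)$. Letting $S\to\infty$ proves $\mathbb E|\mathcal R_n|\to0$.

*Step 3: the limit.* Take expectations in (11). Lemma 3 and $\limsup_n\Pr\{\Theta\ne1\}\le2\epsilon$ give
$$\limsup_n\big|\mathbb E[\Theta U_n]-c(g)\,\mathbb E[\Xi\Psi]\big|\le(1+2f(q))\epsilon.$$
Also $0\le\Theta U_n\le\min(U_n,C_\epsilon)$. Hence, for every $A>0$,
$$\mathbb E\min(U,A)-2A\epsilon\le\liminf_n\mathbb E[\Theta U_n]\le\limsup_n\mathbb E[\Theta U_n]\le\mathbb EU.$$
Let $\epsilon\downarrow0$ and then $A\to\infty$. This proves (10).

With $\phi=0$ and $\Xi=1$, equation (10) shows that $\Pi$ has no points with $u=0$ or with an infinite mark. Next replace $\phi$ by $v\phi$ and take $\psi=\phi e^{-v\phi}$. Then (10) is a linear differential equation in $v$ for $\mathbb E[\Xi e^{-v\Pi(\phi)}]$, and its solution gives
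$$\mathbb E[\Xi e^{-\Pi(\phi)}]=\mathbb E[\Xi]\exp\{-\mu(1-e^{-\phi})\}.$$
Thus $\Pi_n$ converges to the Poisson process with intensity $\mu$, also after the probability is reweighted by $\Xi$. Test functions are dense in $L^1$ of the $\sigma$-field generated by $(X,D)$, so the convergence holds conditionally on any fixed event.

The first finitely many points in each batch are almost surely continuous functionals of the limit. The projections are inactive with probability tending to one. The theorem follows. □

### 2.3. Batched estimator and non-stationary processes

**Corollary 1.** *Assume A1–A4. Then $I_n\xrightarrow{d}P_q$, so $I_n$ is consistent if and only if $P_q$ is a point mass. If $\{I_n\}$ is uniformly integrable, then $\mathbb EI_n\to q'_\alpha$, and $\bar I_{k,n}\to q'_\alpha$ in $L^1$ as $k,n\to\infty$ at any relative rate.*

*Proof.* Only the last claim needs an argument. Group the batches into sets of $k_0$. By stationarity,
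$$\mathbb E|\bar I_{k,n}-q'_\alpha|\le\mathbb E|\bar I_{k_0,n}-q'_\alpha|+\frac{k_0}k\,\mathbb E|I_n-q'_\alpha|.$$
By Theorem 1 and uniform integrability, the first term converges to the $L^1$ error of the mean of $k_0$ independent draws from $P_q$. Now let $k_0\to\infty$. □

The condition $\sup_n\mathbb EI_n^2<\infty$ used in [9] implies uniform integrability. The further assumption made there, that the variance of the batched estimator tends to zero, is not needed.

**Corollary 2.** *Assume A1–A3. Let $\{(X_t^*,D_t^*),t\ge1\}$ agree with $(X_t,D_t)$ from an almost surely finite time $T$ onwards, and suppose that $\Pr\{X_t^*=q\}=0$ for all $t$. Then the conclusion of Theorem 1 holds for $(X^*,D^*)$.*

*Proof.* Put $V=\#\{1\le t<T:X_t<q\}-\#\{1\le t<T:X_t^*<q\}$. With probability tending to one, rank $r+j$ in the first starred batch is rank $r+j+V$ in the first stationary batch, and the other batches agree. Apply Theorem 1 conditionally on each value of $V$. □

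## 3. Central limit theorem

We now let the number of retained derivatives grow. For $k=k_n\ge1$ and $\ell=\ell_n\ge0$, consider the $N=k(2\ell+1)$ values
$$D_{(j,i)},\qquad|j-\lceil\alpha n\rceil|\le\ell,\quad1\le i\le k.$$
Let $\hat q'$ and $\hat\tau^2$ be their sample mean and sample variance. The choice $\ell=0$ gives the batched estimator, and $k=1$ gives an average over neighbouring ranks in one run. We replace A2 and A3 by the following two assumptions.

**A2′.** The observations are almost surely distinct. With $\Gamma_{ts}=\mathbf 1\{s=t\}$, there are jointly stationary $\Lambda_{ts}$ and $\rho_t$ such that
$$\mathbb E\,\partial_0\Phi=-\mathbb E[\rho_0\Phi]$$
for all test functions $\Phi$. The variables $D_0$, $(1+|D_0|)\rho_0$ and $(1+|D_0|)\Lambda_{0s}$ are square integrable.

For bounded $g\in C^1$ with bounded derivative, put
$$|g|_*=|g(0)|+\|g'\|_\infty,\qquad\omega_t^g=g(D_t)\rho_t+g'(D_t)\Lambda_{tt}.$$
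Applying A2′ to $\phi(X_0)g(D_0)$ shows that $\mathbb E[g(D_0);X_0\in dx]$ has the continuous density
$$f_g(x)=\mathbb E[\omega_0^g\,\mathbf 1\{X_0\le x\}].\tag{12}$$
As in Lemma 1, the formula $\int g\,dP_x=f_g(x)/f(x)$ defines weakly continuous conditional laws $P_x$ for $x$ near $q$.

**A3′.** The function $\mathbb E[|D_0|^3+(1+|D_0|)|\rho_0|+|\Lambda_{00}|\mid X_0=x]$ is bounded near $q$. The mean of $P_{F^{-1}(u)}$ is a $C^2$ function of $u$ near $\alpha$, and $P_q$ has variance $\tau^2>0$.

Dependence enters through two quantities:
$$\begin{aligned}
\epsilon_n&=n^{-1/2}+\sup_\omega\Big\|\sup_x\Big|\frac1n\sum_{t=1}^n\omega_t\mathbf 1\{X_t\le x\}-\mathbb E[\omega_0\mathbf 1\{X_0\le x\}]\Big|\Big\|_2,\\
\lambda_n&=\sum_{|s|<n}\|(1+|D_0|)\Lambda_{0s}\|_2.
\end{aligned}$$
The outer supremum is over $\omega\equiv1$ and $\omega=\omega^g$ with $|g|_*\le1$.

**Theorem 2.** *Assume A1, A2′, A3′ and A4. If $N\to\infty$ and*
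$$N\Big(\epsilon_n^2+\frac{\lambda_{kn}^2}n+\frac{\ell^4}{n^4}\Big)\to0,\tag{13}$$
*then $\hat\tau^2\to\tau^2$ in probability and*
$$\sqrt N\,(\hat q'-q'_\alpha)/\hat\tau\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* Fix a retained pair $(i,j)$. Put
$$x_j=F^{-1}(j/n),\qquad G=n(X_{(j+1,i)}-X_{(j,i)}),\qquad A(g)=\frac1n\sum_{t\in\mathcal L}\omega_t^g,$$
where $\mathcal L$ consists of the indices of the $j$ smallest observations in batch $i$. All estimates below are uniform in $(i,j)$.

By (12) and A3′,
$$|f_g(x)-f_g(x_j)|\le C|g|_*\,|F(x)-j/n|\quad\text{for all }x.$$
Near $q$ this follows from the conditional moment bound. Away from $q$ it follows from $|f_g|\le C|g|_*$. Since the empirical distribution function of the batch equals $j/n$ at $X_{(j,i)}$, we obtain
$$\|A(g)-f_g(x_j)\|_2\le C|g|_*\epsilon_n.\tag{14}$$

*Step 1: an exact identity.* Let $\psi$ be a function with $\psi(0)=0$. Let $\Psi$ be a function of the concomitants in other batches and of those with rank above $j$ in batch $i$. Assume both are bounded and $C^1$ with bounded derivatives. For $t\in\mathcal B_i$, set
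$$\Phi_t=\psi(G)\,\mathbf 1\{t\in\mathcal L\}\,g(D_t)\,\Psi.$$
If $x'<x''$ are the $(j-1)$th and $j$th smallest of the other observations in the batch, then
$$\psi(G)\mathbf 1\{t\in\mathcal L\}=\psi\big(n(x''-\max(X_t,x'))^+\big).$$
The indices entering $\Psi$ do not change while $X_t<x''$. Hence $\Phi_t$ is Lipschitz in $X_t$ and the $D$ variables, uniformly in the other observations, and is $C^1$ near almost every sample point. The operator $\partial_t$ involves no other variables, so mollification allows us to apply A2′. Summing over $t$ gives
$$\mathbb E[\psi'(G)g(D_{(j,i)})\Psi]=\mathbb E\Big[\psi(G)\Big(A(g)\Psi+\frac1n\sum_{t\in\mathcal L}g(D_t)\,\partial_t\Psi\Big)\Big].\tag{15}$$

*Step 2: the tail of $G$.* Choose $a>0$ with $f(x_j)\ge2a$. By (14),
$$\mathbb E(a-A(1))^+\le\mathbb E(A(1)-f(x_j))^2/(4a)\le C\epsilon_n^2.$$
In (15) take $g=\Psi=1$, and let $\psi$ rise from $0$ to $1$ on $[x,x+1]$, where $x\ge0$, with $0\le\psi'\le2$. Then
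$$2\Pr\{x<G\le x+1\}\ge a\Pr\{G>x+1\}-C\epsilon_n^2.$$
Iteration gives $\Pr\{G>x\}\le C(e^{-cx}+\epsilon_n^2)$ for some $c>0$.

From now on take $\psi(x)=x$ on $[0,1/\epsilon_n]$, with $0\le\psi'\le1$ and $\psi\le2/\epsilon_n$. The tail bound yields
$$\mathbb E\psi(G)^2\le C,\qquad\Pr\{\psi'(G)\ne1\}\le C\epsilon_n^2.\tag{16}$$

*Step 3: comparison with independent variables.* Let $h$ be a complex $C^1$ function with $|h|\le1$ and $|h'|\le CN^{-1/2}$. Order the retained pairs $(i,j)$ lexicographically. Let $\Psi$ be the product of $h(D_{(j',i')})$ over the pairs after $(i,j)$, and put $g=h-\int h\,dP_{x_j}$. Then $f_g(x_j)=0$ and $|g|_*\le CN^{-1/2}$.

Write $V_s=\sum_{t\in\mathcal B_i}(1+|D_t|)|\Lambda_{ts}|$. Since $\Psi$ involves at most $N$ indices, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_{t\in\mathcal L}|g(D_t)\,\partial_t\Psi|\le\frac C{n\sqrt N}\Big(\sum_{s=1}^{kn}V_s^2\Big)^{1/2}.$$
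Minkowski's inequality, applied to the sum over the lag $s-t$, gives $\mathbb E\sum_sV_s^2\le n\lambda_{kn}^2$. Combining this with (14)–(16),
$$|\mathbb E[g(D_{(j,i)})\Psi]|\le C\Big(\epsilon_n^2+\frac{\epsilon_n}{\sqrt N}+\frac{\lambda_{kn}}{\sqrt{nN}}\Big).$$
Replace the $N$ factors one at a time by their integrals. By (13),
$$\mathbb E\prod_{(i,j)}h(D_{(j,i)})-\prod_{(i,j)}\int h\,dP_{x_j}\to0.\tag{17}$$

The laws $P_{x_j}$ have bounded third moments, and their means and variances converge uniformly to $q'_\alpha$ and $\tau^2$. By symmetry of the window, the average of their means is
$$q'_\alpha+O(1/n+\ell^2/n^2)=q'_\alpha+o(N^{-1/2}).$$
Apply (17) with $h(y)=\exp\{\mathrm iu(y-q'_\alpha)/\sqrt N\}$. Lyapunov's theorem gives $\sqrt N(\hat q'-q'_\alpha)\xrightarrow{d}\mathcal N(0,\tau^2)$.

The function $h(y)=\exp\{-u(y-q'_\alpha)^2/N\}$, $u>0$, also satisfies the derivative bound. The weak law for independent variables and (17) then show that $N^{-1}\sum(D_{(j,i)}-q'_\alpha)^2\to\tau^2$ in probability. Hence $\hat\tau^2\to\tau^2$ in probability. □

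## 4. Examples

Below, $\varphi$ is a probability density of bounded variation on $\mathbb R$. We write $|d\varphi|$ for its variation measure and $\|d\varphi\|$ for the total variation. Exponential, uniform and normal densities all qualify.

### 4.1. G/G/1 queue with ergodic service times

Let the interarrival times $A_t$ be i.i.d. with density $\varphi$. Let the service times be $\theta S_t$, where $\{S_t\}$ is stationary, ergodic and independent of the arrivals. Assume that $S_0$ has no atoms and $\theta\,\mathbb ES_0<\mathbb EA_0<\infty$. By Loynes [13], there is a stationary ergodic waiting time sequence that visits zero infinitely often. It and its IPA derivative satisfy
$$X_{t+1}=(X_t+\theta S_t-A_t)^+,\qquad D_{t+1}=(D_t+S_t)\mathbf 1\{X_{t+1}>0\}.$$

**Corollary 3.** *For this queue, the conclusion of Theorem 1 holds at every $q>0$ satisfying A1, both in steady state and from an empty start.*

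*Proof.* Take $J=(0,\infty)$. Given the services and all interarrival times before $A_{t-1}$, the variable $X_t$ has a density on $J$ bounded by $\|\varphi\|_\infty$. This gives A3. Since $S_{-1}$ has no atoms, it also shows that $V=X_{-1}+\theta S_{-1}$ has no atoms.

Move customer $0$ earlier, replacing $(A_{-1},A_0)$ by $(A_{-1}-u,A_0+u)$. While $X_0>0$, this moves $X_0$ at unit speed and changes no other $X_s$ and no $D_s$. So take $\Gamma_{ts}=\mathbf 1\{s=t\}$ and $\Lambda_{ts}=0$.

Integrate by parts along the lines on which $A_{-1}+A_0$ is constant. If $|\Phi|\le b(X_0)$ with $b\in C_c(J)$, then
$$|\mathbb E\,\partial_0\Phi|\le\mathbb E\int b(V-a)\,\big(|d\varphi|(da)+\|d\varphi\|\varphi(a)\,da\big).$$
This is (1) with a finite measure $\nu$ that has no atoms. The queue started empty agrees with the stationary one from the first time the latter has zero waiting time, so Corollary 2 applies. □

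The service sequence may have infinite variance, long memory or a seasonal component with random phase.

### 4.2. Linear and Gaussian processes

**Corollary 4.** *The conclusion of Theorem 1 holds at every $q$ satisfying A1 in each of the following cases.*

*(a) $X_t=m+\sum_ja_j\xi_{t-j}$ and $D_t=m'+\sum_ja'_j\xi_{t-j}$, where $a,a'\in\ell^2(\mathbb Z)$, at least two $a_j$ are nonzero, and the $\xi_t$ are i.i.d. with mean zero, finite variance and density $\varphi$.*

*(b) $(X,D)$ is a stationary ergodic Gaussian sequence, and $\mathrm{Cov}(X_0,X_s)$ and $\mathrm{Cov}(X_0,D_s)$ are $p$-summable in $s$ for some finite $p>1$.*

*Proof.* Take $J=\mathbb R$.

(a) After reindexing, $a_0\ne0$. Put $\Gamma_{0s}=a_s/a_0$ and $\Lambda_{0s}=a'_s/a_0$. Integration by parts in $\xi_0$ gives
$$|\mathbb E\,\partial_0\Phi|\le|a_0|^{-1}\,\mathbb E\int b(X_0-a_0\xi_0+a_0u)\,|d\varphi|(du).$$
The variable $X_0-a_0\xi_0$ has no atoms, so A2 holds with $p=2$. A nonzero $\ell^2$ sequence is linearly independent of each of its nontrivial shifts. Hence two of the innovations enter $(X_0,X_s)$ through an invertible matrix, and this pair has a bounded density. This gives A3.

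(b) Let $\sigma^2=\mathrm{Var}X_0$, and let $\Gamma_{0s}$ and $\Lambda_{0s}$ be the two covariances divided by $\sigma^2$. Gaussian integration by parts gives
$$\mathbb E\,\partial_0\Phi=\sigma^{-2}\,\mathbb E[(X_0-\mathbb EX_0)\Phi],$$
which implies A2. A correlation of $\pm1$ at a nonzero lag would persist at all multiples of that lag, contradicting summability. So A3 holds. □

For Theorem 2, consider the Gaussian fractional ARIMA model. This is case (a) with standard normal innovations and
$$a(z)=\sum_{j\ge0}a_jz^j=(1-z)^{-d}\,\frac{P_1(z)}{P_2(z)},\qquad0\le d<\tfrac12.$$
The polynomials $P_1,P_2$ have no zeros in the closed unit disc. Their coefficients, $m$ and $d$ may depend smoothly on $\theta$, and $m'$ and $a'$ denote derivatives in $\theta$. The discrete Ornstein–Uhlenbeck process of [9] has $d=0$.

**Corollary 5.** *In this model, suppose that $a'$ is not a multiple of $a$. The conclusion of Theorem 2 holds for every $\alpha\in(0,1)$ if $N\to\infty$, $N=O(n^b)$ for some $b<1-2d$, and $N\ell^4/n^4\to0$. In particular, one run of length $n$ gives asymptotically valid confidence intervals of length of order $n^{-b/2}$ for any $0<b<\min(1-2d,4/5)$.*

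*Proof.* Write $1/a(z)=\sum_{j\ge0}\pi_jz^j$. Shifting each $\xi_j$, $j\geq0$, by $u\pi_j$ moves $X_0$ by $u$ and fixes all other $X_s$. Thus A2′ holds with $\rho_0=-\sum_j\pi_j\xi_j$, and $\Lambda_{0s}$ is the $s$th coefficient of $\partial_\theta\log a(z)$. These coefficients are $O(1/s)$, so $\lambda_{kn}=O(\log n)$. Gaussian regression gives A3′ and A4.

Fix $d'\in(d,1/2)$. The coefficients $a_j,a'_j,\pi_j$ are all $O(j^{d'-1})$. Hence the covariances of the vector $(X_t,D_t,\rho_t)$ at lag $s$ are $O(|s|^{2d'-1})$. For jointly Gaussian vectors, the maximal correlation of square integrable functions equals that of linear functions [10]. So an average of $n$ consecutive values of any function of this vector has variance at most $Cn^{2d'-1}$ times its second moment.

For a weight $\omega$ in the definition of $\epsilon_n$, form nested partitions of $\mathbb R$ into $2^j$ intervals of equal mass under $\mathbb E[\omega_0^2;X_0\in\cdot\,]$, for $j\le\lceil\log_2n\rceil$. At each level, the variances of $n^{-1}\sum_t\omega_t\mathbf 1\{X_t\in I\}$ over the intervals $I$ sum to at most $Cn^{2d'-1}$. The same holds with $|\omega_t|$.

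A half-line is a union of at most one interval per level and a part of one finest interval $I$. For that interval, $\mathbb E[|\omega_0|;X_0\in I]\le Cn^{-1/2}$. It follows that
$$\epsilon_n=O(n^{d'-1/2}\log n).$$
Choosing $d'$ close to $d$ verifies (13). □

**Remark 2.** The exponent $1-2d$ cannot be increased in general. Take $\theta=d$ and $k=1$, so that $\Lambda_{0s}=1/s$ for $s\ge1$. Raising each of $X_1,\dots,X_n$ by $\delta=n^{d-1/2}$ is a shift of the innovations with squared norm $\delta^2\,\mathrm{Var}(\sum_{t=1}^n\rho_t)$. This is $O(1)$, because the spectral density of $\rho$ at frequency $x$ is $O(|x|^{2d})$. The shifted law is therefore contiguous to the original one. The shift preserves ranks and raises each of $D_2,\dots,D_n$ by at least $\delta$, so it raises $\hat q'$ by at least $\delta/2$ when $N\ge2$. Hence $\hat q'-q'_\alpha$ is not $o_P(n^{d-1/2})$.

## 5. Conclusion

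Consistency of the sample quantile does not justify differentiating it. For ergodic sequences satisfying A1–A3, however, the derivatives near the sample quantile are asymptotically an i.i.d. sample from the correct conditional law. The examples show that this includes queues with non-mixing service times and linear processes with long memory.

Three restrictions remain. Theorem 1 has no rate, and passing from its limit law to expectations requires uniform integrability. Assumption A2 requires a deterministic bound on the responses of the observations. Theorem 2 requires that one observation can be moved with the others fixed, and extending it to all sequences covered by Theorem 1 is left open.

## References

[1] Bhattacharya, P. K. 1974. Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2**, 1034–1039.

[2] Chatterjee, S., Fulman, J., Röllin, A. 2011. Exponential approximation by Stein's method and spectral graph theory. *ALEA* **8**, 197–223.

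[3] Chu, B. M., Huynh, K. P., Jacho-Chávez, D. T. 2013. Functionals of order statistics and their multivariate concomitants with application to semiparametric estimation by nearest neighbours. MPRA Paper 79670.

[4] Fournié, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L., Touzi, N. 1999. Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance Stoch.* **3**, 391–412.

[5] Fu, M. C., Hong, L. J., Hu, J. Q. 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Sci.* **55**, 2019–2027.

[6] Gribkova, N. V., Su, J., Zitikis, R. 2023. Estimating the VaR-induced Euler allocation rule. *ASTIN Bull.* **53**, 619–635.

[7] Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57**, 118–130.

[8] Jiang, G., Fu, M. C. 2015. On estimating quantile sensitivities via infinitesimal perturbation analysis. *Oper. Res.* **63**, 435–441.

[9] Jiang, G., Fu, M. C. 2016. Quantile sensitivity estimation for dependent sequences. *J. Appl. Probab.* **53**, 715–732.

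[10] Kolmogorov, A. N., Rozanov, Yu. A. 1960. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5**, 204–208.

[11] Lambert, G. 2019. Poisson statistics for Gibbs measures at high temperature. arXiv:1912.10261.

[12] Liu, G., Hong, L. J. 2009. Kernel estimation of quantile sensitivities. *Naval Res. Logist.* **56**, 511–525.

[13] Loynes, R. M. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* **58**, 497–520.

[14] Mecke, J. 1967. Stationäre zufällige Maße auf lokalkompakten Abelschen Gruppen. *Z. Wahrsch. Verw. Gebiete* **9**, 36–58.

[15] Nagaraja, H. N., Bharath, K., Zhang, F. 2015. Spacings around an order statistic. *Ann. Inst. Statist. Math.* **67**, 515–540.

[16] Wegner, F. 1981. Bounds on the density of states in disordered systems. *Z. Phys. B* **44**, 9–15.

[17] Wu, W. B., Mielniczuk, J. 2002. Kernel density estimation for linear processes. *Ann. Statist.* **30**, 1441–1459.
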